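# Convex kinematics of flat-link mobile manipulators, with application to decentralized control of coplanar formations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that an explicit change of coordinates turns the kinematics of a class of holonomic mobile manipulators into an affine map on a convex set. The arm must be revolute and have *flat links*, meaning that consecutive axes intersect or are parallel. Joint limits are allowed if they are symmetric about a posture in which all axes lie in one vertical plane. Reachability is then exactly a convex condition on three entries of the pose matrix. We apply this to formations in which the last axes of all robots share a plane, with any limit on a last joint symmetric about that plane. On every fixed strongly connected directed graph, with arbitrary constant delays, a smooth decentralized protocol achieves the formation if and only if it is kinematically feasible. The robots may differ, need only start with their link planes facing upward, and never violate a joint limit or meet a singularity. The workspace is also shown to be convex for arbitrary unconstrained revolute arms whose twist angles add up to at least 360°. Collisions and velocity limits are not modeled.

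## 1. Introduction

A team of mobile manipulators can carry loads that no single robot can handle. To do so without a central planner, the robots must agree on a pose of the load that all of them can reach, although each knows only its own arm.

For free rigid bodies, such agreement is well understood. Thunberg et al. [2] treat switching topologies on SE(3), and Lin et al. [3] obtain global pose synchronization by hybrid feedback. Savino, Pimenta, Shah and Adorno [1] bring pose consensus to mobile manipulators. Each robot holds an opinion about the center of the formation, the logarithms of these opinions follow a linear protocol, and a Jacobian pseudoinverse produces the joint velocities.

Their guarantee [1, Theorem 14 and Remark 15] is conditional: the commanded velocity must remain in the range of every Jacobian. This is a condition on the closed-loop trajectory. It can fail even when a single robot follows a static, reachable leader (Section 6.1).

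Consensus with private constraints is solved when the constraints are convex [4, 5], but robot kinematics is normally treated as nonconvex. Workspaces of mobile manipulators are sampled [6], and inverse kinematics is computed by local optimization [7] or by relaxations that need not be exact [8]. Pseudoinverse control is in general not repeatable [9]. Weighted variants discourage joint-limit violations [10] or restore repeatability [11], without ensuring that every reachable path can be followed. Global inverses face topological obstructions [12, 13]. They have been constructed for planar arms [14] and sought numerically for others [15].

The closest geometric results are those of Han and Rudolph [16], who parametrize planar and spherical-joint chains by convex sets of distances, and of Borcea and Streinu [17], who compute the extremal reaches of chains of hinged flat panels. The observation behind the present paper is that a holonomic base supplies every horizontal motion. The arm therefore only has to produce the right *heights*, and the heights that a chain of flat panels can produce form a convex set.

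### 1.1 Statement of Contributions and Paper Organization

The contributions are as follows. The first three concern the *flat robots* of Definition 1, which have flat links and symmetric joint limits, and may have floor and ceiling constraints.

1. We give coordinates in which the kinematics is affine and all constraints are convex (Theorem 3). Inverse kinematics becomes a second-order cone problem, with no relaxation gap and for any number of joints.
2. We give a weighted pseudoinverse that is repeatable and free of singularities. From an upright configuration, it follows every path in the interior of the workspace along which the task frame faces upward (Theorem 7).
3. We give a decentralized protocol that, from upright configurations, achieves a coplanar formation if and only if the formation is feasible (Theorem 9). It works on every fixed strongly connected graph with constant delays, and needs no range condition.
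4. For unconstrained arms with skew axes and total twist at least $2\pi$, we prove that the workspace is still convex (Theorem 5). No tracking result is claimed for these arms.

To our knowledge, the convex description and these consequences are new. Several tools are borrowed. Slope jumps across hinges are the classical coordinates of polyhedral liftings [18]. The protocol combines the opinions of [1] with zero-gradient-sum dynamics [5] and Hessian metrics [19], and delays are handled as in [20]. The Appendix rederives an index computation for spherical linkages [21] and uses it in the manner of Atiyah [22].

Section 2 fixes notation and Section 3 introduces the height mapping. Section 4 derives the inverse kinematics, and Section 5 treats formation control. Section 6 gives exact examples that explain the hypotheses, and Section 7 concludes.

## 2. Mathematical Preliminaries

### 2.1 Algebraic Graph Theory

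The network has $n$ agents and weights $a_{ij}\ge0$, with $a_{ij}>0$ when agent $i$ receives information from agent $j$. If the graph is strongly connected, its Laplacian has a left null vector with entries $\kappa_i>0$. Equivalently, for any numbers $f_1,\dots,f_n$,

$$\sum_{i,j}\kappa_i a_{ij}(f_j-f_i)=0. \tag{1}$$

### 2.2 Poses and dual quaternions

A pose is a unit dual quaternion $\underline x=r+\tfrac{\varepsilon}{2}pr$, taken up to sign. Let $R$ be its rotation matrix and $\hat k$ the upward unit vector. Write

$$u=R^T\hat k=(g,\nu)\in\mathbb R^2\times\mathbb R,\qquad h=p\cdot\hat k,\qquad z(\underline x)=(g,h)\in\mathbb R^3 .$$

Thus $|g|^2+\nu^2=1$, and the point $\xi\in\mathbb R^2$ of the frame's $xy$-plane has height $g\cdot\xi+h$. The map $z$ is a submersion wherever $\nu\ne0$.

A *horizontal motion* is a rotation about the vertical followed by a horizontal translation. Two poses differ by a horizontal motion if and only if they have the same $(u,h)$.

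Every pose with $\nu\ge0$ can be written with

$$r=\Big(\cos\frac\psi2+\hat k\sin\frac\psi2\Big)\frac{1+\nu+g_y\hat\imath-g_x\hat\jmath}{\sqrt{2+2\nu}},\qquad \nu=\sqrt{1-|g|^2}, \tag{2}$$

because the second factor rotates $u$ to $\hat k$. We regard the heading $\psi$ as a real number and set

$$w=(p_x,p_y,\psi),\qquad y=(w,z)\in\mathbb R^6 .$$

The pose depends continuously on $y$ for $|g|\le1$, and $y$ is a smooth local coordinate system for $|g|<1$. It will replace the logarithm used in [1].

### 2.3 Holonomic mobile manipulators

A robot consists of a base, which can perform any horizontal motion, and a serial arm with revolute joints $\theta_1,\dots,\theta_m$. Its bodies are numbered from $0$ (the base) to $m$ (the end-effector). Vertical joints at the beginning of the arm only duplicate motions of the base. We lock them, so that axis 1 is not vertical.

A *task frame* is attached to the end-effector. A pose is *reachable* if the task frame has that pose in some configuration that satisfies the robot's constraints. The *workspace* is the set of reachable poses.

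In a team, the task frame of robot $i$ is its opinion about the center of the formation, $\underline x_{c,i}=\underline x_{e,i}\underline\delta_i^*$, as in [1]. Here $\underline x_{e,i}$ is the end-effector pose and $\underline\delta_i$ is its constant desired offset from the center. The formation is

- *feasible* if the workspaces have a common pose;
- *strictly feasible* if their interiors have a common pose;
- *achieved* if all relative poses $\underline x_{c,i}^*\underline x_{c,j}$ tend to the identity.

**Definition 1.** A robot with a task frame is *flat* if it has a home posture $\theta=0$ with the following properties.

1. At home, the $xy$-plane of the task frame is vertical and contains all joint axes. The axes are neither all concurrent nor all parallel.
2. Each joint is either unlimited or subject to $|\theta_k|\le\lambda_k$, with $0<\lambda_k<\pi$.
3. The only other constraints are finitely many bounds, possibly none, on the heights of link points that lie in this plane at home.

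Attach to body $k$ the frame that coincides with the task frame at home, and denote its data by $u_k=(g_k,\nu_k)$ and $z_k=(g_k,h_k)$. Then $z_0$ is constant and $\nu_0=0$. A configuration is *upright* if $\nu_1,\dots,\nu_m>0$ and all constraints hold strictly. We require that an upright configuration exist.

Without height bounds, the last requirement is automatic: turn joint 1 slightly away from home in the appropriate direction. In that case a robot can also become upright on its own, by moving along a straight line in joint space.

An arm whose consecutive axes intersect or are parallel can be laid in a vertical plane one joint at a time. This includes the nominal geometries of the KUKA youBot, the KUKA LBR iiwa and the Universal Robots arms.

For a team, Definition 1 requires the formation to be *coplanar*: the last axes of all robots lie in the $xy$-plane of the center frame, as when robots grip the rim of a plate. The pose of that plane in space is free. A limit on a last joint must be symmetric about the position in which the preceding link lies in that plane.

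## 3. The Height Mapping

### 3.1 Flat robots

In the home plane, let axis $k$ pass through $o_k\in\mathbb R^2$ with unit direction $l_k$, and let $n_k$ be $l_k$ turned counterclockwise by a right angle. Define

$$b_k=(n_k,\,-n_k\cdot o_k)\in\mathbb R^3,\qquad B=[\,b_1\ \cdots\ b_m\,].$$

A nonzero vector orthogonal to all $b_k$ would give a point or a direction common to all axes. Hence $B$ has rank three.

**Lemma 2.** *In every configuration of a flat robot there are unique numbers $s_1,\dots,s_m$ such that $z_k=z_{k-1}+s_kb_k$. They satisfy*

$$s_k\cos\frac{\theta_k}{2}=(\nu_{k-1}+\nu_k)\sin\frac{\theta_k}{2}. \tag{3}$$

*Proof.* Bodies $k-1$ and $k$ share axis $k$, so their affine height functions agree on that line. Their difference is therefore a multiple $s_k$ of $\xi\mapsto n_k\cdot(\xi-o_k)$. This is the first claim.

Write $(g_{k-1}\cdot n_k,\ \nu_{k-1})=\rho(\sin\beta,\cos\beta)$. Turning the frame by $\theta_k$ about $l_k$ gives

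$$(g_k\cdot n_k,\ \nu_k)=\rho\big(\sin(\beta+\theta_k),\cos(\beta+\theta_k)\big).$$

Consequently,

$$s_k=2\rho\cos\Big(\beta+\frac{\theta_k}2\Big)\sin\frac{\theta_k}2,\qquad \nu_{k-1}+\nu_k=2\rho\cos\Big(\beta+\frac{\theta_k}2\Big)\cos\frac{\theta_k}2,$$

which implies (3). ∎

We call $\theta\mapsto s$ the *height mapping*. For an arbitrary $s\in\mathbb R^m$, put

$$z_k(s)=\big(g_k(s),h_k(s)\big)=z_0+\sum_{j\le k}s_jb_j,\qquad \bar\nu_k(s)=\sqrt{1-|g_k(s)|^2}.$$

Let $\mathcal D$ be the set of all $s$ that satisfy

$$1-|g_k(s)|^2\ge0\qquad(k=1,\dots,m), \tag{4}$$

$$\tan\frac{\lambda_k}{2}\,\big(\bar\nu_{k-1}(s)+\bar\nu_k(s)\big)\pm s_k\ge0\qquad(\text{joint }k\text{ limited}), \tag{5}$$

and the height bounds, which are affine in $s$. We list all these inequalities as $\gamma_j(s)\ge0$, and write $\mathcal D^\circ$ for the set on which all are strict.

**Theorem 3.** *For a flat robot, the following hold.*

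1. *The set $\mathcal D$ is compact and convex, and its interior is $\mathcal D^\circ$.*
2. *A pose $\underline x$ is reachable if and only if $z(\underline x)$ belongs to the compact convex set $\mathcal W=z_0+B\mathcal D$.*
3. *The height mapping is a diffeomorphism from the upright postures onto $\mathcal D^\circ$, with inverse*
$$\theta_k=2\arctan\frac{s_k}{\bar\nu_{k-1}(s)+\bar\nu_k(s)}. \tag{6}$$
4. *The variables $\zeta=(w,s)\in\mathbb R^3\times\mathcal D^\circ$ are coordinates for the upright configurations of base and arm, with the base heading counted as a real number. In these coordinates the forward kinematics is*
$$y=(0,z_0)+M\zeta,\qquad M=\operatorname{diag}(I_3,B). \tag{7}$$
*In particular, the whole-body Jacobian has rank six at every upright configuration.*

*Proof.* First take a configuration that satisfies the constraints. Its vector $s$ satisfies (4) and the height bounds. Since $|\nu_k|=\bar\nu_k(s)$, identity (3) gives (5). Hence $s\in\mathcal D$.

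Conversely, let $s\in\mathcal D$. We choose the joint angles successively so that $u_k=(g_k(s),\bar\nu_k(s))$. Suppose that this holds for body $k-1$. The unit vector required for body $k$ has the same component along $l_k$ as $u_{k-1}$, so some angle $\theta_k$ produces it. By Lemma 2, this angle also gives $z_k=z_k(s)$.

It remains to check the joint limit. If $\bar\nu_{k-1}+\bar\nu_k>0$, then (3) forces the value (6), which respects the limit by (5). If both terms vanish and the joint is limited, then (5) gives $s_k=0$, and $\theta_k=0$ will do.

Thus every $s\in\mathcal D$ is realized within the constraints, with all $\nu_k\ge0$. Replacing $\theta$ by $-\theta$ reflects the link planes in the vertical home plane. This preserves $s$ and the constraints, and reverses every $\nu_k$. Both signs of $\nu_m$ are therefore available, and the base supplies the remaining horizontal motion. This proves the criterion in item 2.

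In the correspondence just described, upright postures correspond exactly to strict inequalities. Both $\theta\mapsto s$ and (6) are smooth there. This proves item 3 and shows that $\mathcal D^\circ\ne\emptyset$.

The inequalities (4) define a closed convex set on which $|s_k|\le2$. Each $\bar\nu_k$ is continuous and concave on that set, and hence so is every $\gamma_j$. Therefore $\mathcal D$ is compact and convex. By concavity, a segment from a point of $\mathcal D$ to a point of $\mathcal D^\circ$ lies in $\mathcal D^\circ$, except possibly for its first endpoint. So the open convex set $\mathcal D^\circ$ is dense in $\mathcal D$ and is its interior.

Finally, for a fixed upright posture, the base pose and $w$ determine each other smoothly. Equation (7) follows from Lemma 2, and $M$ has rank six. ∎

Since $B$ is onto, we also have

$$\operatorname{int}\mathcal W=z_0+B\mathcal D^\circ. \tag{8}$$

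To obtain second-order cone constraints, replace each $\bar\nu_k$ by a variable $t_k\ge0$ with $|g_k|^2+t_k^2\le1$. Inverse kinematics, and feasibility of a coplanar formation, are therefore second-order cone problems whose size is linear in the numbers of joints and height bounds.

*Remark 4.* Asymmetric limits $\lambda_k^-\le\theta_k\le\lambda_k^+$, with $-\pi<\lambda_k^-<0<\lambda_k^+<\pi$, give two inequalities of the form (5) with different tangents. The set $\mathcal D$ is still convex and describes exactly the postures with all $\nu_k\ge0$. Other postures may then reach additional poses.

### 3.2 Arms with skew axes

Convexity of the workspace extends beyond flat links. List the vertical direction and then the directions of the joint axes, in order. The *total twist* $\Theta$ is the sum of the angles between consecutive entries, each taken in $[0,\pi/2]$. A PUMA-type arm with a vertical first axis has $\Theta=2\pi$.

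**Theorem 5.** *Consider any holonomic mobile manipulator with unlimited revolute joints, no height bounds and $\Theta\ge2\pi$. Let the $xy$-plane of its task frame contain the last axis. Then there is a compact convex set $\mathcal W$, described by second-order cone constraints, such that $\underline x$ is reachable if and only if $z(\underline x)\in\mathcal W$.*

*Proof.* Use body frames that coincide in some reference posture. In that posture, let axis $k$ have direction $l_k\in\mathbb R^3$ and pass through $o_k\in\mathbb R^3$. The body verticals satisfy

$$|u_k|=1,\qquad u_k\cdot l_k=u_{k-1}\cdot l_k,$$

with $u_0$ fixed. Conversely, every such sequence is realized by joint angles.

The vertical component $c$ of the last axis and the height $\chi$ of its point $o_m$ are

$$c=u_{m-1}\cdot l_m,\qquad \chi=\text{const}+\sum_{k=1}^{m-1}u_k\cdot(o_{k+1}-o_k).$$

Let $\mathcal P$ be the compact set of attainable pairs $(c,\chi)$. A pose is reachable exactly when its pair lies in $\mathcal P$, because the last joint and the base supply the other degrees of freedom. The pair is a linear function of $z(\underline x)$.

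Let $\overline{\mathcal P}\supset\mathcal P$ be the convex set obtained by allowing $|u_k|\le1$. It suffices to prove that $\overline{\mathcal P}=\mathcal P$.

Take a relaxed sequence with value $(c,\chi)$. For $1\le k<m$, slide $u_k$ along a line perpendicular to both $l_k$ and $l_{k+1}$ until it reaches the unit sphere. This preserves the linear constraints and $c$. The direction of each slide can be chosen so that $\chi$ does not decrease, or so that it does not increase. Hence $\mathcal P$ contains points $(c,\chi^-)$ and $(c,\chi^+)$ with $\chi^-\le\chi\le\chi^+$.

By Proposition 11 in the Appendix, the postures with a given $c\in(-1,1)$ form a connected set, except for finitely many values of $c$. For all other values, the intermediate value theorem gives $(c,\chi)\in\mathcal P$. These points are dense in $\overline{\mathcal P}$, since that set is convex and $c$ is not constant on it. As $\mathcal P$ is closed, the two sets coincide. ∎

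## 4. Singularity-Free Inverse Kinematics

For a flat robot, define on $\mathbb R^3\times\mathcal D$ the continuous function

$$\Phi(\zeta)=\tfrac12|w|^2-\sum_j\sqrt{\gamma_j(s)}, \tag{9}$$

and let $H=\nabla^2\Phi$ on the interior. The square roots make $\Phi$ steep at the boundary but keep it finite there. Steepness will enforce the constraints, and finiteness will cover formations that are feasible but not strictly feasible.

**Lemma 6.** *The function $\Phi$ is convex and $H\succeq\frac14I$. Moreover:*

1. *On any affine subspace that meets $\mathbb R^3\times\mathcal D^\circ$, and for any vector $\eta$, the function $\Phi(\zeta)-\eta\cdot\zeta$ has a unique minimizer, which lies in $\mathbb R^3\times\mathcal D^\circ$.*
2. *The map $\nabla\Phi:\mathbb R^3\times\mathcal D^\circ\to\mathbb R^{3+m}$ is a diffeomorphism, and its inverse is Lipschitz.*

*Proof.* Each $-\sqrt{\gamma_j}$ is convex. The Hessian of $g\mapsto-\sqrt{1-|g|^2}$ is at least the identity. An increment $\Delta s$ satisfies $\Delta s_k\,n_k=\Delta g_k-\Delta g_{k-1}$, so $|\Delta s|^2\le4\sum_k|\Delta g_k|^2$. Hence $H\succeq\frac14I$, and the minimizer in item 1 exists and is unique.

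Suppose that $\gamma_j=0$ at the minimizer. Move a fraction $t$ of the way toward an interior point of the subspace. By concavity of $\gamma_j$, the term $-\sqrt{\gamma_j}$ decreases by at least a positive multiple of $\sqrt t$. By convexity, the other terms increase by at most a multiple of $t$. This contradicts minimality for small $t$.

Applied to the whole space, item 1 shows that $\nabla\Phi$ is bijective. The bound on $H$ gives the rest of item 2. ∎

**Theorem 7.** *Let a flat robot start upright. Consider a piecewise $C^1$ reference that starts at the robot's pose and remains in the interior of the workspace, with $\nu>0$. Let $y(t)$ be its coordinates. Then the weighted pseudoinverse law*

$$\dot\zeta=H^{-1}M^T\big(MH^{-1}M^T\big)^{-1}\dot y \tag{10}$$

*follows the whole reference exactly, and the robot remains upright. The joint angles are a smooth function of the current pose, and this function is the same for all references.*

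*Proof.* Let $\eta^0=\nabla\Phi(\zeta(0))$. For $y\in\mathbb R^3\times\operatorname{int}\mathcal W$, let $\sigma(y)$ minimize $\Phi(\zeta)-\eta^0\cdot\zeta$ subject to (7). By (8) and Lemma 6, this minimizer is interior. It is therefore characterized by

$$\nabla\Phi(\zeta)=\eta^0+M^T\mu,\qquad (0,z_0)+M\zeta=y$$

for a multiplier $\mu\in\mathbb R^6$. Since $H$ is positive definite and $M$ has full row rank, the implicit function theorem shows that $\sigma$ is smooth.

The choice $\mu=0$ shows that $\sigma(y(0))=\zeta(0)$. Differentiating the two equations shows that $\sigma(y(t))$ solves (10), so it is the unique solution. Finally, the minimization separates in $w$ and $s$, so $s$ depends only on $z$. ∎

The joint velocities are recovered by differentiating (6). If the last joint is unlimited, the restriction $\nu>0$ can be weakened, and the choice of task frame becomes irrelevant.

**Corollary 8.** *Let a flat robot have an unlimited last joint and no height bounds on its end-effector. Then it has a smooth inverse kinematics on the set of all interior poses of its workspace at which the last axis is not vertical. The resulting configurations are nonsingular and satisfy the constraints strictly.*

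*Proof.* The pair $(c,\chi)$ from the proof of Theorem 5 describes the restriction of the height function to the last axis. It is an affine function of $(s_1,\dots,s_{m-1})$ of rank two, because $B$ has rank three and $b_m$ contributes nothing on that axis.

Apply Lemma 6 and the minimization above to these variables and their constraints. This gives $\theta_1,\dots,\theta_{m-1}$ as smooth functions on the interior of the set of attainable pairs. Every pose in the statement has its pair in that interior, since the map from poses to pairs is a submersion where the last axis is not vertical.

At such a pose, a unique $\theta_m$ modulo $2\pi$ produces the required $u_m$, and a unique base pose completes the configuration. Both depend smoothly on the pose. The Jacobian has rank six along any smooth inverse. ∎

Thus robots started on these inverses can execute the protocol of [1], with arbitrary offsets $\underline\delta_i$, for as long as its references stay in those sets. Some poses must be excluded in general, because a revolute chain has no continuous inverse on all of SO(3) [13].

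## 5. Consensus-Based Formation Control

The robots of a team have different workspaces, so an average of their opinions may be out of reach for some of them. The next protocol keeps each opinion within its owner's workspace.

Let $\tau_{ij}\ge0$ be constant delays, and set $y_j(t)=y_j(0)$ for $t<0$. Robot $i$ applies

$$\dot\zeta_i=H_i(\zeta_i)^{-1}M_i^Tv_i,\qquad v_i(t)=\sum_{j=1}^na_{ij}\big(y_j(t-\tau_{ij})-y_i(t)\big). \tag{11}$$

It needs its own kinematics and six numbers from each neighbor. We measure distances between its configurations by the Bregman divergence

$$E_i(\zeta',\zeta)=\Phi_i(\zeta')-\Phi_i(\zeta)-\nabla\Phi_i(\zeta)\cdot(\zeta'-\zeta)\ \ge\ \tfrac18|\zeta'-\zeta|^2 . \tag{12}$$

Here $\zeta$ is interior. By continuity, $\zeta'$ may lie on the boundary.

**Theorem 9.** *Consider $n$ robots that are flat with respect to their task frames $\underline x_{c,i}$, so that the formation is coplanar. Let them start upright and apply (11) on a fixed strongly connected graph.*

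1. *The solution exists for all $t\ge0$ and every robot remains upright. Thus all constraints hold strictly and all Jacobians have rank six.*
2. *The formation is achieved if and only if it is feasible.*
3. *If it is strictly feasible, the configurations converge to upright configurations in formation. The joint and base velocities are bounded and tend to zero.*
4. *If it is strictly feasible and there are no delays, the convergence is exponential. The limit is the unique minimizer of $\sum_i\kappa_iE_i(\zeta_i,\zeta_i(0))$ over all $\zeta_i\in\mathbb R^3\times\mathcal D_i$ with equal outputs $y_i$.*

*Proof.* *Item 1.* In the variables $\eta_i=\nabla\Phi_i(\zeta_i)$, the closed loop is $\dot\eta_i=M_i^Tv_i$. By Lemma 6, this is a globally Lipschitz delay equation on a Euclidean space, so its solution exists for all time. Every value of $\eta_i$ corresponds to an upright configuration.

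*Item 2.* If the formation is achieved, the differences $z(\underline x_{c,i})-z(\underline x_{c,j})$ tend to zero. The compact sets $\mathcal W_i$ then have a common point, and the formation is feasible by Theorem 3.

Conversely, suppose that it is feasible. By Theorem 3, there are $\zeta_i^\star\in\mathbb R^3\times\mathcal D_i$ with a common output $y^\star$. Put $\tilde y_i=y_i-y^\star$ and

$$V=\sum_i\kappa_iE_i(\zeta_i^\star,\zeta_i)+\frac12\sum_{i,j}\kappa_ia_{ij}\int_{t-\tau_{ij}}^t|\tilde y_j(t')|^2\,dt' .$$

Because the kinematics (7) is affine,

$$\frac d{dt}E_i(\zeta_i^\star,\zeta_i)=(\zeta_i-\zeta_i^\star)\cdot M_i^Tv_i=\tilde y_i\cdot v_i .$$

Completing the square gives

$$\dot V=-\frac12\sum_{i,j}\kappa_ia_{ij}\,|y_j(t-\tau_{ij})-y_i(t)|^2+\frac12\sum_{i,j}\kappa_ia_{ij}\big(|\tilde y_j(t)|^2-|\tilde y_i(t)|^2\big). \tag{13}$$

The last sum vanishes by (1), so $V$ is nonincreasing. By (12), all $\zeta_i$ are bounded. Hence the $v_i$ are bounded, and so are the $\dot\zeta_i$, since $\|H_i^{-1}\|\le4$.

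On every edge, the difference $y_j(t-\tau_{ij})-y_i(t)$ is thus square integrable and Lipschitz, so it tends to zero. It follows that $v_i\to0$ and $\dot y_i\to0$. The undelayed differences therefore tend to zero on every edge, and by connectivity for all pairs. The outputs are bounded and (2) is continuous up to $|g|=1$, so the formation is achieved.

*Item 3.* The interiors of the workspaces share an open set, which contains a pose with $\nu\neq0$. The interiors of the $\mathcal W_i$ therefore have a common point. By (8), every $\zeta_i^\star$ can be chosen interior.

Choose $\epsilon>0$ so that the closed $\epsilon$-ball about each $\zeta_i^\star$ is interior. For $\zeta'$ in that ball, convexity gives $\Phi_i(\zeta')\ge\Phi_i(\zeta_i)+\eta_i\cdot(\zeta'-\zeta_i)$, and hence

$$E_i(\zeta_i^\star,\zeta_i)\ge\Phi_i(\zeta_i^\star)-\Phi_i(\zeta')+\eta_i\cdot(\zeta'-\zeta_i^\star).$$

Taking $\zeta'-\zeta_i^\star$ of length $\epsilon$ in the direction of $\eta_i$ yields $E_i\ge\epsilon|\eta_i|-C$ for a constant $C$. So $\eta_i$ is bounded, and $\zeta_i$ stays in a compact set of upright configurations. Since $\dot\zeta_i\to0$, the claim about velocities follows.

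Any accumulation point of $(\zeta_1,\dots,\zeta_n)$ is interior and has equal outputs. Use it as $\zeta^\star$ in $V$. Along the corresponding sequence of times, $V$ tends to zero; this includes the integral terms, because $\dot y_j\to0$. By monotonicity, $V\to0$. Then (12) gives $\zeta_i\to\zeta_i^\star$.

*Item 4.* Put $\mu_i(t)=\int_0^tv_i$. Without delays, the closed loop and (1) give

$$\eta_i(t)=\eta_i(0)+M_i^T\mu_i(t),\qquad \sum_i\kappa_i\mu_i(t)=0. \tag{14}$$

Since $M_i^T$ is injective, $\mu_i$ has a limit $\mu_i^\star$. In the limit, (14) is the Lagrange condition for the stated strictly convex problem. The limit $\zeta^\star$ is therefore its unique minimizer.

Let $\Delta=\max_i|y_i-y_1|$. Adding the nonnegative terms $\kappa_iE_i(\zeta_i,\zeta_i^\star)$ to $V$ and using (14), we obtain

$$V\le\sum_i\kappa_i(\mu_i-\mu_i^\star)\cdot(y_i-y^\star)=\sum_i\kappa_i(\mu_i-\mu_i^\star)\cdot(y_i-y_1)\le C'\sqrt V\,\Delta .$$

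The last step uses (12) and the Lipschitz continuity of $\nabla\Phi_i$ on the compact set from item 3. Thus $V\le C'^2\Delta^2$. By (13) and connectivity, $-\dot V$ is at least a positive multiple of $\Delta^2$. Hence $V$ decays exponentially. ∎

Once the opinions lie in the common workspace, ordinary linear consensus can be used. This covers switching graphs and moving leaders.

**Corollary 10.** *Let flat robots start upright and apply (10) with $\dot y_i=v_i$, where the weights $a_{ij}(t)\ge0$ are now bounded and piecewise continuous. Some agents may be virtual leaders with continuous outputs. Suppose that a compact convex set $\mathcal K\subset\bigcap_i\operatorname{int}\mathcal W_i$ contains the $z$-components of all initial outputs, and those of the leaders at all times. Then the linear protocol is executed exactly for all time, the $z$-components stay in $\mathcal K$, and all robots remain upright.*

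*Proof.* Consider the solution of the linear protocol. Let $F(t)$ be the largest distance to $\mathcal K$ of any $z$-component up to time $t$. Distance to a convex set is a convex function, so the upper derivative of $F$ is at most $F\sup_{i,t}\sum_ja_{ij}(t)$. Since $F(0)=0$, Gronwall's inequality gives $F\equiv0$. Theorem 7 now applies to each robot. ∎

In particular, under the hypotheses of Corollary 10, a fixed graph without delays or moving leaders only needs a directed spanning tree, as in [1].

There is also a consequence for cooperative manipulation. Take two poses with $\nu>0$ in the interior of all workspaces. The straight segment between them in the coordinates $y$ stays in all those interiors. By Theorem 7, an upright team can carry its load along this segment without regrasping and without meeting a singularity.

## 6. Examples

Three of the examples use the following robot. Axes 1 and 2 are horizontal and parallel, at distance $L$, and axis 1 is at height $h_s$. Axis 3 meets axis 2 at a right angle in the *wrist point*. There are no constraints. A pose is reachable exactly when the height of the wrist point lies in $[h_s-L,\,h_s+L]$.

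### 6.1 Logarithmic consensus can leave the workspace

Place the task frame on axis 3, at distance $d\in(0,L]$ beyond the wrist point, with its $x$-axis along axis 3. The robot is flat, and

$$\mathcal W=\{(g,h):\ |g|\le1,\ |h-d\,g_x-h_s|\le L\}.$$

Consider rotations about the world $y$-axis that raise the task $x$-axis by an angle $\vartheta$, so that $g_x=\sin\vartheta$. Let the robot start at $\vartheta=-\pi/3$, and let a static leader have $\vartheta=0$. Give both poses the height

$$h=h_s+L+d\sin\vartheta-d/20 .$$

Both are interior to the workspace. The protocol of [1] moves along the straight segment between them in $(\vartheta,h)$. At its midpoint, the required wrist height is

$$h_s+L+d\Big(\frac12-\frac{\sqrt3}4-\frac1{20}\Big)>h_s+L .$$

No joint motion can follow this reference. In contrast, Corollary 10 brings the robot to the leader.

### 6.2 Strong connectivity is necessary

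Take $d=0$, so that each workspace is given by an interval of heights. Suppose that no directed path carries information from robot $j$ to robot $i$. Give robot $j$ either the interval $[1,2]$ or the interval $[5,6]$, and give all others $[1,6]$.

Both formations are strictly feasible. If each robot knows only its own kinematics and the messages it receives, robot $i$ moves in the same way in both cases. Its height cannot approach both intervals. Hence no such protocol achieves every feasible formation on a graph that is not strongly connected.

### 6.3 Non-coplanar formations need not be convex

Take four identical robots. Place their wrist points at $(1,1,1)$, $(1,-1,-1)$, $(-1,1,-1)$ and $(-1,-1,1)$ in the center frame. If the vertical in that frame is $u$, the wrist heights span an interval of length

$$2\max\{|u_x|+|u_y|,\ |u_y|+|u_z|,\ |u_x|+|u_z|\}.$$

On the unit sphere, this is at least $2$, with equality only at the six coordinate directions. For $L$ slightly greater than $1$, the common workspace therefore has at least six connected components. No change of coordinates makes it convex.

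### 6.4 Skew arms with small twist can have holes

Consider a different three-joint arm. Axis 1 is horizontal, at height $h_s$. Axis 2 is perpendicular to it, at distance $L>0$. Axis 3 meets axis 2 at the foot of the common normal, at an angle $\alpha\in(0,\pi/2)$. Thus $\Theta=\pi+\alpha$.

If axis 2 has vertical component $c_2$, the meeting point has height $\chi=h_s\pm L\sqrt{1-c_2^2}$. When axis 3 is horizontal, $c_2$ ranges over $[-\sin\alpha,\sin\alpha]$. The attainable heights are then given by $L\cos\alpha\le|\chi-h_s|\le L$, which describes two disjoint intervals. So Theorem 5 needs some hypothesis on the arm. We do not claim that the constant $2\pi$ is optimal.

## 7. Conclusion

For flat robots, the slope jumps across the joints make the kinematics affine and the joint limits convex. This removes the range condition from consensus-based control of coplanar formations: on a fixed strongly connected network, an upright team achieves the formation exactly when it is feasible. The same coordinates give an exact convex formulation of inverse kinematics and a repeatable tracking law that avoids singularities.

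The analysis is kinematic and ignores collisions and velocity limits. When a formation is feasible but not strictly feasible, the robots may approach a singularity asymptotically, and no bound on joint velocities is claimed. The heading may unwind, as the attitude does in [1]. Non-coplanar formations, and exact tracking by arms with skew axes, are left for future work.

## Appendix. Auxiliary facts and proofs

**Proposition 11.** *Consider an arm with unlimited revolute joints and $\Theta\ge2\pi$. For all but finitely many $c\in(-1,1)$, the postures in which the last axis has vertical component $c$ form a connected set.*

*Proof.* Consecutive parallel joints affect the axis directions only through the sum of their angles. Merging them removes only torus factors from the level sets. We may thus assume world directions $e_0=\hat k,e_1,\dots,e_N$, with consecutive angles $\alpha_k\in(0,\pi/2]$ and $\sum_k\alpha_k=\Theta$. In particular, $N\ge4$.

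Let $\varphi$ be the angle between $e_0$ and $e_N$, regarded as a function on the torus of rotations about $e_1,\dots,e_{N-1}$. Let $\mathcal U=\{0<\varphi<\pi\}$.

*Critical points.* The derivative of $\cos\varphi$ with respect to the $k$-th angle is $e_0\cdot(e_k\times e_N)$. So the critical points in $\mathcal U$ are the postures in which all directions are coplanar. There are finitely many coplanar postures.

At such a point, reverse axes if necessary so that, in their plane, $e_k=(\cos t_k,\sin t_k)$, with $t_0=0$ and $t_k-t_{k-1}\in\{\alpha_k,\pi-\alpha_k\}$. Then $T=t_N$ satisfies

$$T\notin\pi\mathbb Z,\qquad T\ge\Theta,\qquad N\pi-T\ge\Theta. \tag{15}$$

*The Hessian.* Given rates $\omega_1,\dots,\omega_{N-1}$, add rates $\omega_0,\omega_N$ about the end axes so that $\sum_k\omega_ke_k=0$. The added rotations do not affect $\varphi$. By the Baker–Campbell–Hausdorff formula, the increments $\epsilon\omega_k$ rotate the last body by the vector

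$$\frac{\epsilon^2}{2}\sum_{j<k}\omega_j\omega_k\,e_j\times e_k+O(\epsilon^3).$$

Its leading term is normal to the plane. Hence the Hessian of $\varphi$ is, up to sign,

$$Q(\omega)=\sum_{j<k}\omega_j\omega_k\sin(t_k-t_j).$$

Put $f(t)=\sum_{t_j\le t}\omega_j\sin(t-t_j)$ for $t\in[0,T]$. This identifies the rates with the $(N-1)$-dimensional space of continuous functions that vanish at $0$ and $T$ and satisfy $f''+f=0$ between the nodes $t_k$. Integration by parts gives

$$Q(\omega)=\sum_k\omega_kf(t_k)=\int_0^T\big(f^2-f'^2\big)\,dt .$$

Consider this integral as a quadratic form on $H_0^1(0,T)$. The functions that vanish at every node form a complement of our space, orthogonal to it for the form. The form is negative definite on that complement, since consecutive nodes are less than $\pi$ apart.

In the basis $\sin(j\pi t/T)$, the form is diagonal and nondegenerate, with $\lfloor T/\pi\rfloor$ positive directions. Therefore $Q$ is nondegenerate, with $\lfloor T/\pi\rfloor$ positive and $N-1-\lfloor T/\pi\rfloor=\lfloor N-T/\pi\rfloor$ negative eigenvalues. By (15), both numbers are at least two.

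*Connectedness.* At a point where $e_N=\pm e_0$, the map from the torus to $e_N\in\mathbb S^2$ is a submersion unless all directions are coplanar. The complement of $\mathcal U$ thus consists of a submanifold of codimension two and finitely many points. Since the torus has dimension at least three, $\mathcal U$ is connected.

The function $\varphi:\mathcal U\to(0,\pi)$ is a proper Morse function whose indices and coindices are all at least two. Passing a critical value changes a level set by surgeries whose attaching and belt spheres are connected. Such surgeries do not create, remove, merge or split components. Each component of a regular level therefore continues through the whole interval and sweeps out a component of $\mathcal U$. Since $\mathcal U$ is connected, so is every regular level. ∎
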